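\documentclass{article}

\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{xmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bL}{\overline{\Loss}}
\newcommand{\hL}{\widehat{\Loss}}
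\newcommand{\bR}{\overline{\Risk}}
\newcommand{\bE}{\overline{\En}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{\bf Annealing order and the gradients of \\ layer-wise regularised neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A non-differentiable neural network can be trained by smoothing each activation function with noise and annealing the noise to zero.
It is known when the outputs of the smoothed networks converge; we determine when their gradients do.
Let $\lambda_\ell$ be the noise scale of the $\ell$-th of $L$ hidden layers.
First, we prove that the limits of the regularised gradients are Clarke subgradients of the training loss, for all ReLU networks and all data sets, if and only if $\lambda_\ell/\lambda_{\ell+1}\to0$ for every $\ell$.
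Under this condition, bounded runs of annealed stochastic gradient descent accumulate only at stationary points.
Then, we show that the failure for other schedules, including a common scale for all layers, can be stable: for open sets of data and initialisations, the annealed gradient flow stays forever in a region that contains no stationary point.
Finally, for Heaviside networks, we prove that the gradients of the population loss converge at non-degenerate parameters if $\lambda_1=o(\lambda_2\cdots\lambda_L)$.
This condition is necessary for flat-topped noise densities, and necessary up to an arbitrarily small power for Gaussian and logistic noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The activation functions that are cheapest to evaluate on digital hardware are not differentiable.
The rectified linear unit (ReLU) has a kink, and the activations of \textit{quantized neural networks} (QNNs) have jumps \cite{Hubara2018}.
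Training, however, relies on the chain rule.
One way to reconcile the two is \textit{layer-wise regularisation}: each activation function is replaced by its expectation under additive noise, the resulting smooth network is trained by backpropagation, and the noise is annealed to zero.
For example, logistic noise turns the ReLU into the softplus function, and the Heaviside function into the logistic sigmoid.

Leonardi and Spallanzani \cite{LS2020} analysed the forward pass of this procedure.
They proved that regularisations of continuous networks converge uniformly, whatever the relative speeds of the layers, and proposed to view ReLU training as a limit of smooth training problems.
For Heaviside networks they gave a sufficient condition for pointwise convergence, which is met by annealing the early layers faster than the late ones.
The same order had been found useful in experiments \cite{Severa2019}.
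Later work with Benini \cite{SLB2022} observed that the synchronisation of the layers matters much more than the shape of the noise, and noted that a theorem about the forward pass cannot explain how the regularised gradient relates to the true one.

Since a training algorithm follows gradients, this is the question on which the method depends.
\textit{For which annealing schedules do the regularised gradients converge to gradients of the original problem?}

In non-smooth optimisation, a smoothing is called \textit{gradient consistent} if the limits of its gradients, along convergent sequences of parameters, are Clarke subgradients \cite{Chen2012}.
Convolution of the whole loss has this property \cite{ENW1995}, but it requires a high-dimensional integral.
Smoothing the non-differentiable operations one at a time is known to be consistent for certain composite functions with one non-smooth level \cite{Chen2012, BHK2013}.
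Jordan, Kornowski, Lin, Shamir and Zampetakis \cite{JKLSZ2023} treat ReLU circuits of any depth and relate their smoothing to noise on the biases, assuming that every gate has a bias of its own.
A training loss violates this assumption as soon as there are two data points, because these share all the biases.

Without that assumption, less is known.
Dereich, Do, Jentzen and Weber \cite{DDJW2025} identify the limit of certain regularised gradients at a fixed parameter, whereas in training the parameter moves with the noise.
Schechtman \cite{Schechtman2024} shows that, for definable families, the limits form a conservative field, which can be larger than the Clarke subdifferential.
Dong, Hinterm\"uller and Papafitsoros \cite{DHP2022} observe that smoothing can destroy the monotonicity of a network with two hidden layers, seen as a function of its input.
In the discontinuous case, Yin et al.\ \cite{Yin2019} compare surrogate and population gradients for one hidden layer.
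Wagner, Khajwal and Ong \cite{WKO2024} prove convergence of gradients for nested conditionals, when the parameters act through a change of variables of the random input.

We show that the answer is governed by the order of annealing, through the two conditions
\begin{equation*}
    \frac{\lambda_\ell}{\lambda_{\ell+1}}\to0\ \text{ for all }\ell\quad\text{(ReLU networks)}\,,\qquad
    \frac{\lambda_1}{\lambda_2\cdots\lambda_L}\to0\quad\text{(Heaviside networks)}\,.
\end{equation*}
The first is invisible in the forward pass.
The second is not implied by the forward condition of \cite{LS2020}.

\bigskip
The remaining sections proceed as follows.
\begin{itemize}
    \item Section~\ref{sec:notation} fixes the notation.
    \item In Section~\ref{sec:sufficiency} we estimate the distance between layer-wise regularisation and convolution of the whole loss, at the level of gradients (Theorem~\ref{th:comparison}).
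        We deduce that the first condition gives gradient consistency for all Lipschitz activations (Theorem~\ref{th:consistency}), and a convergence result for annealed stochastic gradient descent (Corollary~\ref{th:sgd}).
    \item In Section~\ref{sec:necessity} we prove that this condition is necessary, already for least squares with ReLU networks of width three (Theorem~\ref{th:necessity}).
        We also show that the resulting spurious minima can have basins which do not shrink with the noise (Theorem~\ref{th:trap}).
    \item In Section~\ref{sec:discontinuity} we prove that the second condition gives convergence of population gradients for Heaviside networks (Theorem~\ref{th:heaviside}), and that it is sharp (Theorem~\ref{th:heaviside_sharp}).
\end{itemize}

\section{Notation and definitions}
\label{sec:notation}

\subsection{Networks and training losses}
Let $L\ge2$ be the \textbf{number of hidden layers}.
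We write the parameter as $\m=(\w,\bb^1,\dots,\bb^L)$, where $\bb^\ell$ is the bias vector of the $\ell$-th hidden layer and $\w$ collects all other parameters, including those of the output layer.
We stack the representations of all data points in layer $\ell$ into one vector $\x^\ell$.
A \textbf{training loss} is a function $\Loss$ of the form
\begin{equation}\label{eq:loss}
    \s^\ell\coloneqq A^\ell(\w,\x^1,\dots,\x^{\ell-1})+D^\ell\bb^\ell\,,\qquad
    \x^\ell\coloneqq\sigma_\ell(\s^\ell)\,,\qquad
    \Loss(\m)\coloneqq A^{L+1}(\w,\x^1,\dots,\x^L)\,.
\end{equation}
Here the maps $A^\ell$ are of class $C^2$ and incorporate the data, and the \textbf{activation function} $\sigma_\ell:\R\to\R$ acts component-wise.
Each row of $D^\ell$ has one entry equal to $1$ and the others equal to $0$, so that $D^\ell$ copies each bias to all the places where it is used.
This form covers fully connected, convolutional and residual networks with a smooth loss function.

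\subsection{Layer-wise and global regularisation}
For each $\ell$ we fix a real random variable $\zeta_\ell$ with $\E|\zeta_\ell|<\infty$ and with a density $p_\ell$ of bounded variation.
The uniform, triangular, normal and logistic laws all qualify.
Given \textbf{noise scales} $\lambda=(\lambda_1,\dots,\lambda_L)\in(0,1]^L$, set
\begin{equation*}
    \overline\sigma_\ell(s)\coloneqq\E\,\sigma_\ell(s+\lambda_\ell\zeta_\ell)\,.
\end{equation*}
The \textbf{layer-wise regularisation} $\bL_\lambda$ is obtained from \eqref{eq:loss} by replacing each $\sigma_\ell$ with $\overline\sigma_\ell$.
The \textbf{global regularisation} is
\begin{equation*}
    \hL_\lambda(\m)\coloneqq\E\,\Loss(\w,\bb^1+\lambda_1\bm\zeta^1,\dots,\bb^L+\lambda_L\bm\zeta^L)\,,
\end{equation*}
where the entries of $\bm\zeta^\ell$ are distributed as $\zeta_\ell$ and all entries of all layers are independent.

An \textbf{annealing schedule} is a sequence $\lambda^{(k)}\in(0,1]^L$ tending to $0$.
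We omit the index $k$ when no confusion can arise.

\begin{dfn}[Ordered schedule]
An annealing schedule is \textbf{ordered} if $\lambda_\ell/\lambda_{\ell+1}\to0$ for $\ell=1,\dots,L-1$.
\end{dfn}

\subsection{Gradient consistency}
We write $\Lip f$ for the Lipschitz constant of $f$.
The \textbf{Clarke subdifferential} $\partial f(\m)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla f(\m')$ as $\m'\to\m$ through points of differentiability.
Equivalently \cite{Clarke1983}, $\g\in\partial f(\m)$ if and only if
\begin{equation}\label{eq:clarke}
    \langle\g,\vv\rangle\le f^\circ(\m;\vv)\coloneqq\limsup_{\m'\to\m,\ t\downarrow0}\frac{f(\m'+t\vv)-f(\m')}{t}\qquad\text{for all }\vv\,.
\end{equation}
The point $\m$ is \textbf{stationary} if $0\in\partial f(\m)$.

\begin{dfn}[Gradient consistency]
A schedule is \textbf{gradient consistent} for $\Loss$ if, whenever $\m_k\to\m$, every accumulation point of $\nabla\bL_{\lambda^{(k)}}(\m_k)$ belongs to $\partial\Loss(\m)$.
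\end{dfn}

This property is unchanged if we add the same $C^1$ penalty to $\Loss$ and $\bL_\lambda$.
It is also unchanged if we add to the noises deterministic shifts that tend to zero, since these can be absorbed in $\m_k$.

\section{Ordered annealing solves the training problem}
\label{sec:sufficiency}

The global regularisation is an average of true losses, but the layer-wise one is not.
The next theorem shows that their gradients are nevertheless close when each layer is much noisier than the previous ones.
It is a first-order counterpart of the uniform estimate in \cite[Theorem~4.1]{LS2020}.

\begin{thm}[Compositional approximation of gradients]\label{th:comparison}
Assume that the maps $A^\ell$ have bounded first and second derivatives.
Let $\Lambda>0$, and assume that for each $\ell$ one of the following holds:
\begin{enumerate}[label=(\alph*)]
    \item $\sigma_\ell$ is $\Lambda$-Lipschitz;
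    \item $\sigma_\ell$ is non-decreasing, $\sigma_\ell(s+\lambda_\ell)-\sigma_\ell(s)\le\Lambda\lambda_\ell$ for all $s$, and $p_\ell$ is Lipschitz with $p_\ell(t)+|p_\ell'(t)|\le\Lambda(1+|t|)^{-3}$.
\end{enumerate}
Then, with $\lambda_{L+1}\coloneqq1$,
\begin{equation}\label{eq:comparison}
    \Lip\big(\bL_\lambda-\hL_\lambda\big)\le C\sum_{1\le\ell<j\le L+1}\frac{\lambda_\ell}{\lambda_j}\,,
\end{equation}
where $C$ depends only on $\Lambda$, the densities, the dimensions and the bounds on the $A^\ell$.
\end{thm}

\begin{proof}
We replace the stochastic layers by their expectations one at a time, in the manner of Lindeberg's replacement argument.

\textit{Step 1: one neuron}.
Omitting the index $\ell$, we claim that for all $s,s'\in\R$
\begin{align}
    |\sigma(s)-\sigma(s')|&\le C(|s-s'|+\lambda)\,,\label{eq:R1}\\
    \E\big[(1+|\zeta|)\,|\sigma(s+\lambda\zeta)-\sigma(s'+\lambda\zeta)|\big]&\le C|s-s'|\,,\label{eq:R2}\\
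    |\overline\sigma'(s)-\overline\sigma'(s')|&\le C|s-s'|/\lambda\,.\label{eq:R3}
\end{align}
Inequality \eqref{eq:R1} is clear in both cases.
In case (a), so is \eqref{eq:R2}.
Moreover $\overline\sigma'(s)=\lambda^{-1}\int\sigma'(t)\,p((t-s)/\lambda)\,dt$, and $\|p-p(\cdot+h)\|_{L^1}$ is at most $|h|$ times the total variation of $p$.
This gives \eqref{eq:R3}.

In case (b), the measure $d\sigma$ gives mass at most $2\Lambda\lambda$ to each interval of length $\lambda$.
Summing over such intervals, we see that
\begin{equation*}
    I_\phi(s)\coloneqq\lambda^{-1}\int\phi\big((t-s)/\lambda\big)\,d\sigma(t)
\end{equation*}
is bounded by $C$ whenever $|\phi(t)|\le\Lambda(1+|t|)^{-2}$.
By Fubini's theorem, the left-hand side of \eqref{eq:R2} is $|\int_s^{s'}I_\phi|$ with $\phi(t)=(1+|t|)p(t)$.
Likewise $\overline\sigma'=I_p$, and $|I_p(s)-I_p(s')|\le\lambda^{-1}|\int_s^{s'}I_\phi|$ with $\phi(t)=\Lambda(1+|t|)^{-3}$.
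The claim follows.

\textit{Step 2: one layer}.
Let $\y=(\m,\x^1,\dots,\x^{\ell-1})$, and regard $\s^\ell$ as a function of $\y$.
Define
\begin{equation*}
    X(\y)\coloneqq\big(\y,\ \sigma_\ell(\s^\ell(\y)+\lambda_\ell D^\ell\bm\zeta^\ell)\big)\,,\qquad
    \overline X(\y)\coloneqq\E X(\y)=\big(\y,\ \overline\sigma_\ell(\s^\ell(\y))\big)\,,
\end{equation*}
and the linear operators $T_\ell f\coloneqq\E[f\circ X]$ and $\overline T_\ell f\coloneqq f\circ\overline X$.
Put $Z\coloneqq1+\sum_i|\zeta^\ell_i|$.
By \eqref{eq:R1}, \eqref{eq:R2} and independence,
\begin{equation}\label{eq:XZ}
    \|X(\y)-\overline X(\y)\|\le C\lambda_\ell Z\,,\qquad
    \E\big[Z\,\|X(\y)-X(\y')\|\big]\le C\|\y-\y'\|\,.
\end{equation}
Together with \eqref{eq:R3}, this gives
\begin{equation}\label{eq:operators}
    \Lip(T_\ell f)+\Lip(\overline T_\ell f)\le C\Lip f\,,\qquad
    \Lip(\nabla\overline T_\ell f)\le C\Lip(\nabla f)+C\lambda_\ell^{-1}\Lip f\,.
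\end{equation}
We claim that, for every Lipschitz function $f$ with Lipschitz gradient,
\begin{equation}\label{eq:one_layer}
    \Lip\big(T_\ell f-\overline T_\ell f\big)\le C\lambda_\ell\Lip(\nabla f)\,.
\end{equation}
Let $K\coloneqq\Lip(\nabla f)$ and $\delta\coloneqq\|\y-\y'\|$, and let a prime denote evaluation at $\y'$.
By \eqref{eq:XZ}, the segment from $X$ to $X'$ lies within distance $C(\lambda_\ell Z+\delta)$ of $\overline X$.
Hence
\begin{align*}
    \big|f(X')-f(X)-\langle\nabla f(\overline X),X'-X\rangle\big|&\le CK(\lambda_\ell Z+\delta)\|X'-X\|\,,\\
    \big|f(\overline X')-f(\overline X)-\langle\nabla f(\overline X),\overline X'-\overline X\rangle\big|&\le CK\delta^2\,.
\end{align*}
The linear term in the second line is the expectation of the one in the first.
Therefore, by \eqref{eq:XZ}, the increment of $T_\ell f-\overline T_\ell f$ between $\y$ and $\y'$ is at most $CK(\lambda_\ell\delta+\delta^2)$.
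Subdividing the segment from $\y$ to $\y'$ removes the quadratic term and proves \eqref{eq:one_layer}.

\textit{Step 3: all layers}.
We have $\hL_\lambda=T_1\cdots T_LA^{L+1}$ and $\bL_\lambda=\overline T_1\cdots\overline T_LA^{L+1}$.
Setting $f_\ell\coloneqq\overline T_{\ell+1}\cdots\overline T_LA^{L+1}$, we obtain
\begin{equation*}
    \hL_\lambda-\bL_\lambda=\sum_{\ell=1}^LT_1\cdots T_{\ell-1}\,(T_\ell-\overline T_\ell)f_\ell\,.
\end{equation*}
By \eqref{eq:operators}, $\Lip(\nabla f_\ell)\le C\sum_{j=\ell+1}^{L+1}\lambda_j^{-1}$.
Now \eqref{eq:one_layer} and \eqref{eq:operators} give \eqref{eq:comparison}.
\end{proof}

\begin{rmk}
Case (b) contains the uniform quantizers whose step is at most a constant times $\lambda_\ell$.
For these, $\hL_\lambda$ is the expected loss of a QNN with random biases, and \eqref{eq:comparison} bounds the error made by computing its gradient with one deterministic backward pass.
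If the activations are bounded, a cut-off shows that the estimate holds on bounded sets of parameters for arbitrary $C^2$ maps $A^\ell$.
\end{rmk}

\begin{thm}[Gradient consistency]\label{th:consistency}
An ordered schedule is gradient consistent for every training loss with Lipschitz activation functions.
\end{thm}

\begin{proof}
Let $\m_k\to\m$.
Near $\m$, the original and regularised representations are bounded uniformly in $\lambda$.
We can thus multiply each $A^\ell$ by a smooth compactly supported cut-off without changing $\Loss$ or $\bL_\lambda$ near $\m$.
Then $\Loss$ is globally Lipschitz and Theorem~\ref{th:comparison} applies.
Since the schedule is ordered, the right-hand side of \eqref{eq:comparison} tends to zero.

Fix $\vv$ and $\eps>0$.
There is $r>0$ such that the quotient in \eqref{eq:clarke}, for $f=\Loss$, is at most $\Loss^\circ(\m;\vv)+\eps$ whenever $\|\m'-\m\|<r$ and $0<t<r$.
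The probability that the noise moves $\m_k$ out of this ball tends to zero.
Hence, uniformly in $0<t<r$,
\begin{equation*}
    \frac{\hL_\lambda(\m_k+t\vv)-\hL_\lambda(\m_k)}{t}\le\Loss^\circ(\m;\vv)+\eps+o(1)\,.
\end{equation*}
By \eqref{eq:comparison}, the same holds for $\bL_\lambda$.
Letting $t\to0$, then $k\to\infty$, then $\eps\to0$, we see that every accumulation point of $\nabla\bL_\lambda(\m_k)$ satisfies \eqref{eq:clarke}.
\end{proof}

In particular, limits of stationary points of the regularised losses are stationary for $\Loss$.
One can also anneal and train simultaneously.

\begin{cor}\label{th:sgd}
Let $\Loss$ have Lipschitz activations and be definable in an o-minimal structure, as is the case for ReLU networks with the square or cross-entropy loss.
Let the schedule be ordered, and let
\begin{equation*}
    \m_{k+1}=\m_k-\alpha_k\big(\nabla\bL_{\lambda^{(k)}}(\m_k)+\mathbf n_k\big)\,,\qquad
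    \alpha_k>0\,,\quad\sum_k\alpha_k=\infty\,,\quad\sum_k\alpha_k^2<\infty\,.
\end{equation*}
If $(\m_k)$ is bounded and $\sum_k\alpha_k\mathbf n_k$ converges, then $\Loss(\m_k)$ converges and every accumulation point of $(\m_k)$ is stationary for $\Loss$.
\end{cor}

\begin{proof}
By Theorem~3.2 and Section~5 of \cite{DDKL2020}, this conclusion holds for every locally Lipschitz definable $\Loss$ and every bounded iteration $\m_{k+1}=\m_k-\alpha_k(\g_k+\mathbf n_k)$ with $\alpha_k,\mathbf n_k$ as above, under two conditions.
The $\g_k$ must be bounded, and $\dist(\g_k,\partial\Loss(\m))$ must tend to zero along every subsequence on which $\m_k\to\m$.
The first holds because the $\overline\sigma_\ell$ are Lipschitz uniformly in $\lambda$.
The second then follows from Theorem~\ref{th:consistency}.
\end{proof}

For unbiased mini-batch gradients, the series $\sum_k\alpha_k\mathbf n_k$ converges almost surely on the event that the iterates are bounded, by martingale convergence.
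No relation between the step sizes and the noise scales is required.

\section{Every other schedule creates spurious stationary points}
\label{sec:necessity}

In this section all activations equal the ReLU $\rho(s)\coloneqq\max\{s,0\}$.
The obstruction comes from two data points that a layer maps to zero, one of them lying on a kink.
The next layer cannot distinguish them.
After regularisation, their representations differ by an amount of order $\lambda_\ell$, and the next layer does distinguish them unless $\lambda_{\ell+1}$ is much larger.
We turn this difference into a barrier for gradient descent.

\subsection{A data set with nineteen points}
Let $\z=(h_1,h_2,h_3,c,e)\in\R^{14}$, where $c,e\in\R$ and the $h_j$ are affine functions on $\R^3$, identified with their coefficients.
Set
\begin{equation*}
    f_\z(\x)\coloneqq e+\rho\big(\rho(h_1(\x))+\rho(h_2(\x))-\rho(h_3(\x))+c\big)\,.
\end{equation*}
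Let $\z^\circ$ be the point where $c=e=0$ and $h_j$ is the $j$-th coordinate function.

We take as \textit{anchors} four affinely independent points close to each of
\begin{equation*}
    (1,-1,-1)\,,\qquad(-1,1,-1)\,,\qquad(1,1,-1)\,,\qquad(2,-1,1)\,,
\end{equation*}
together with the point $(-1,-1,1)$.
For $\z$ near $\z^\circ$, the function $f_\z$ is given on these five groups by
\begin{equation*}
    e+c+h_1\,,\qquad e+c+h_2\,,\qquad e+c+h_1+h_2\,,\qquad e+c+h_1-h_3\,,\qquad e\,.
\end{equation*}
Its values on the anchors are therefore $M\z$ for a linear map $M:\R^{14}\to\R^{17}$.
This map is injective: $M\z=0$ gives successively $e=0$, $h_1=h_2=-c$, $c=0$ and $h_3=0$.

We add the two inputs $\x_+\coloneqq(0,-1,-1)$ and $\x_-\coloneqq(-1,-1,-1)$, and put $u\coloneqq h_1(\x_+)$.
Denote the labels by $\y\in\R^{17}$, $y_+$ and $y_-$.
Near $\z^\circ$, the square loss of $f_\z$ is
\begin{equation}\label{eq:J}
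    J(\z)=P(\z)+\tfrac12r_+^2+\tfrac12r_-^2\,,
\end{equation}
where
\begin{equation*}
    P(\z)\coloneqq\tfrac12\|M\z-\y\|^2\,,\qquad
    r_+\coloneqq e+\rho(\rho(u)+c)-y_+\,,\qquad
    r_-\coloneqq e+\rho(c)-y_-\,.
\end{equation*}
The \textit{reference data set} has $y_+=-1$, $y_-=1$, and $\y$ such that $dP(\z^\circ)=-\frac14du-\frac12dc$.
Such a $\y$ exists because $M^T$ is surjective.
Expanding the squares, we find for these data
\begin{equation*}
    J(\z)-J(\z^\circ)\ge\tfrac12\|M(\z-\z^\circ)\|^2+\rho(\rho(u)+c)-\rho(c)-\tfrac u4-\tfrac c2\,.
\end{equation*}
Since $\rho(t)\ge t/2$, it follows that
\begin{equation}\label{eq:quadrant}
    J(\z)\ge J(\z^\circ)+\tfrac12\|M(\z-\z^\circ)\|^2\qquad\text{if }u\ge0\ge c\,.
\end{equation}

We now fix an open ball $\mathcal Z$ centred at $\z^\circ$ and an open neighbourhood $\mathcal D\subset(\R^3\times\R)^{19}$ of the reference data set.
We take them so small that, for all data in $\mathcal D$, the following hold.
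\begin{enumerate}[label=(D\arabic*)]
    \item\label{D1} On $\overline{\mathcal Z}$, all pre-activations keep their strict signs, except $u$ and the outer pre-activations at $\x_\pm$. In particular, \eqref{eq:J} is valid.
    \item\label{D2} On $\overline{\mathcal Z}$, the quantities $|r_+-1|$, $|r_-+1|$ and $\|dP+\frac14du+\frac12dc\|$ are at most $1/100$.
    \item\label{D3} The minimum of $J$ on $\overline{\mathcal Z}\cap\{u\ge0\ge c\}$ is attained at a point $\z^*\in\mathcal Z$.
\end{enumerate}
The first two follow from continuity.
For the third, keep $\mathcal Z$ fixed and let the data tend to the reference.
Shifting $h_1$ by a vanishing constant makes $\z^\circ$ admissible, so \eqref{eq:quadrant} forces the minimisers to converge to $\z^\circ$.

On the other hand, $J$ has a direction of descent throughout $\mathcal Z$.
Replace $(h_1,c)$ by $(h_1-t,c+t)$.
Then $r_+$ and $r_-$ are $1$-Lipschitz in $t$, and $r_+-r_-$ is non-increasing, because
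\begin{equation*}
    \rho\big(\rho(u-t)+c+t\big)-\rho(c+t)=\rho\big(u+c-\rho(c+t)\big)\,.
\end{equation*}
By \ref{D2}, the right derivative of $J$ along this line satisfies
\begin{equation}\label{eq:descent}
    \frac{d}{dt}J\le\frac14-\frac12+\frac4{100}<-\frac15\,.
\end{equation}

\subsection{The barrier}
Fix $\ell\in\{1,\dots,L-1\}$.
Consider the fully connected ReLU network with input dimension $3$, width $3$ in layers $1,\dots,\ell$, width $1$ in layers $\ell+1,\dots,L$, and an affine output.
Take a data set in $\mathcal D$, multiply its labels by a number $S>0$, and let $\Loss$ be half the sum of the squared errors.

Call the hidden layers other than $\ell$ and $\ell+1$ \textit{passive}.
If we omit their ReLUs, the pre-activations of layer $\ell$ become affine functions $s_1,s_2,s_3$ of the input, and the layers after $\ell+1$ compose to an affine map, which we write as $t\mapsto S(\gamma t+e)$.
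Write the weights of layer $\ell+1$ as $(a_1,a_2,-a_3)$, and define
\begin{equation*}
    \z(\m)\coloneqq\big(\gamma a_1s_1,\ \gamma a_2s_2,\ \gamma a_3s_3,\ \gamma b^{\ell+1},\ e\big)\,.
\end{equation*}
Let $\Omega$ be the open set of parameters for which $\gamma,a_1,a_2,a_3>0$, $\z(\m)\in\mathcal Z$, and all passive pre-activations are positive on the data.
By the homogeneity of $\rho$,
\begin{equation*}
    \Loss(\m)=S^2J(\z(\m))\qquad\text{on }\Omega\,.
\end{equation*}
Every point of $\mathcal Z$ equals $\z(\m)$ for some $\m\in\Omega$ with $a_1$ as large as we wish.
Indeed, we can give the passive layers identity weights and large biases, choose the $a_j$ freely, and solve for the remaining parameters.

Let $\vv(\m)$ be the direction with component $-1/(\gamma a_1)$ along $b^\ell_1$, component $1/\gamma$ along $b^{\ell+1}$, and no others.
It moves $\z(\m)$ along the line used in \eqref{eq:descent}, and it is continuous in $\m$.
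Taking limits and convex combinations of gradients, we get
\begin{equation}\label{eq:nonstationary}
    \langle\g,\vv(\m)\rangle\le-S^2/5\qquad\text{for all }\m\in\Omega\text{ and }\g\in\partial\Loss(\m)\,.
\end{equation}
Thus $\Omega$ contains no stationary point of $\Loss$.

Let $\tau>0$.
Choose $q\in\R$ and $R>0$ with $\Prob(\zeta_\ell>-q)=1/8$ and $\Prob(|\zeta_{\ell+1}|\ge R)\le1/8$, and set
\begin{equation*}
    \kappa\coloneqq\E\,\rho(q+\zeta_\ell)>0\,,\qquad T\coloneqq2R/\tau\,.
\end{equation*}
Let $U_\lambda(\m)$ be the pre-activation of the first neuron of layer $\ell$ at the input $\x_+$, in the regularised network.
We define
\begin{equation*}
    Q_\lambda\coloneqq\{\m\,:\,U_\lambda(\m)\ge q\lambda_\ell\,,\ b^{\ell+1}\le-T\lambda_\ell\}\,.
\end{equation*}
For $\lambda=0$ and $\m\in\Omega$, these conditions read $u\ge0\ge c$.

\begin{lem}\label{th:barrier}
Let $B\subset\Omega$ be a compact set on which $\kappa a_1\ge2T$.
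If $\lambda$ is small enough and $\lambda_\ell\ge\tau\lambda_{\ell+1}$, the following hold at every $\m\in B\cap Q_\lambda$.
\begin{enumerate}[label=(\roman*)]
    \item If $U_\lambda=q\lambda_\ell$, then $\partial\bL_\lambda/\partial b^\ell_1\le-S^2\gamma a_1/16$. When $\ell=1$, the same bound holds for $\langle\nabla U_\lambda,\nabla\bL_\lambda\rangle$.
    \item If $b^{\ell+1}=-T\lambda_\ell$, then $\partial\bL_\lambda/\partial b^{\ell+1}\ge S^2\gamma/8$.
\end{enumerate}
\end{lem}

\begin{proof}
The regularised ReLU of layer $j$ has slope $\Prob(\zeta_j>-s/\lambda_j)$ at $s$.
As $\lambda\to0$, the regularised pre-activations converge uniformly on $B$ to the original ones.
By \ref{D1}, all slopes converge uniformly to their original values $0$ or $1$, with three exceptions: the slope $\alpha$ at $U_\lambda$, and the slopes $\beta_\pm$ of layer $\ell+1$ at the inputs $\x_\pm$.
The chain rule gives, uniformly on $B$,
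\begin{align}
    \partial\bL_\lambda/\partial b^{\ell+1}&=S^2\gamma\,\big(r_+\beta_++r_-\beta_-+\partial_cP\big)+o(1)\,,\label{eq:d_second}\\
    \partial_h\bL_\lambda&=S^2\gamma a_1\big(r_+\beta_+\alpha\,h(\x_+)+dP[h]\big)+o(1)\,.\label{eq:d_first}
\end{align}
Here $\partial_h$ denotes a variation of the first neuron of layer $\ell$ that changes $s_1$ by the affine function $h$, and $dP[h]$ is the derivative of $P$ when $h_1$ is varied by $h$.

(i) In this case $\alpha=1/8$.
The variation of $b^\ell_1$ corresponds to $h=1$.
When $\ell=1$, the direction $\nabla U_\lambda$ corresponds to $h(\x)=1+\langle\x_+,\x\rangle$.
In both cases $1\le\|h\|\le h(\x_+)$.
By \ref{D2}, the bracket in \eqref{eq:d_first} is at most $(\frac18-\frac14+\frac2{100})\,h(\x_+)<-\frac1{10}$.

(ii) Since $\E|\zeta_\ell|<\infty$, a neuron of layer $\ell$ whose pre-activation stays below a negative constant has regularised output $o(\lambda_\ell)$.
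This applies to all three neurons at $\x_-$, and to the last two at $\x_+$.
The first neuron at $\x_+$ has output at least $\kappa\lambda_\ell$, because $U_\lambda\ge q\lambda_\ell$.
The pre-activation of layer $\ell+1$ is therefore $-T\lambda_\ell+o(\lambda_\ell)$ at $\x_-$, and at least $T\lambda_\ell-o(\lambda_\ell)$ at $\x_+$.
As $T\lambda_\ell\ge2R\lambda_{\ell+1}$, we obtain $\beta_-\le1/8$ and $\beta_+\ge7/8$.
The bracket in \eqref{eq:d_second} is then at least $\frac78-\frac18-\frac12-\frac3{100}>\frac15$.
\end{proof}

\begin{thm}[Ordered annealing is necessary and sufficient]\label{th:necessity}
An annealing schedule is gradient consistent for all ReLU training losses with $L$ hidden layers if and only if it is ordered.

More precisely, suppose that $\lambda_\ell/\lambda_{\ell+1}\not\to0$.
Then, for the network above and every data set in the open set $\mathcal D$, there are parameters $\m_k\to\m^*$ such that $\nabla\bL_{\lambda^{(k)}}(\m_k)\to0$ along a subsequence, while $0\notin\partial\Loss(\m^*)$.
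\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{th:consistency}.
For the converse, take $S=1$ and pass to a subsequence on which $\lambda_\ell\ge\tau\lambda_{\ell+1}$ for some $\tau>0$.
Choose $\m^*\in\Omega$ with $\z(\m^*)=\z^*$ and $\kappa a_1>2T$.
Let $B\subset\Omega$ be a closed ball centred at $\m^*$ on which $\kappa a_1\ge2T$.
By \ref{D3}, $\Loss\ge\Loss(\m^*)$ on $B\cap Q_0$.

Changing $b^\ell_1$ and $b^{\ell+1}$ by vanishing amounts moves $\m^*$ into $Q_\lambda$.
For large $k$ we can thus choose a minimiser $\m_k$ of
\begin{equation*}
    \m\mapsto\bL_\lambda(\m)+\|\m-\m^*\|^2\qquad\text{on }B\cap Q_\lambda\,,
\end{equation*}
and the minimum is at most $\Loss(\m^*)+o(1)$.
Any accumulation point $\m$ of $(\m_k)$ lies in $B\cap Q_0$ and satisfies $\Loss(\m)+\|\m-\m^*\|^2\le\Loss(\m^*)$.
Hence $\m_k\to\m^*$, and the gradient of the penalty at $\m_k$ tends to zero.

For large $k$, neither inequality defining $Q_\lambda$ can be an equality at $\m_k$.
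Otherwise, by Lemma~\ref{th:barrier}, slightly increasing $b^\ell_1$ or decreasing $b^{\ell+1}$ would lower the objective without leaving $B\cap Q_\lambda$.
So $\m_k$ is an interior minimiser, and $\nabla\bL_\lambda(\m_k)=-2(\m_k-\m^*)\to0$.
By \eqref{eq:nonstationary}, $\m^*$ is not stationary.
\end{proof}

\subsection{Trapping the gradient flow}
Backpropagation through the unsmoothed ReLU also has artificial stationary points, but stochastic gradient descent avoids them for almost all initialisations and step sizes \cite{BP2020}.
Those created by smoothing need not be avoided.
We show this for training with weight decay, which removes the rescaling symmetries of the network.

\begin{thm}[Stable spurious minima]\label{th:trap}
Let $L=2$, $\ell=1$ and $\tau>0$.
There exist $\mu>0$, a closed ball $B$ of parameters and a non-empty open set of data sets, for each of which the following holds.
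The function $\En\coloneqq\Loss+\mu\|\m\|^2$ has no stationary point in $B$.
Nevertheless, setting $\bE_\lambda\coloneqq\bL_\lambda+\mu\|\m\|^2$, there are $\eta>0$ and a non-empty open set $V\subset B$ such that:
\begin{enumerate}[label=(\roman*)]
    \item if $\lambda\in(0,\eta]^2$ and $\lambda_1\ge\tau\lambda_2$, then $\bE_\lambda$ has a local minimiser in $B$;
    \item if $\lambda_1,\lambda_2:[0,\infty)\to(0,\eta]$ are non-increasing $C^1$ functions with $\lambda_1\ge\tau\lambda_2$ and $|\dot\lambda_1|\le\eta$, then every solution of $\dot\m=-\nabla\bE_{\lambda(t)}(\m)$ that starts in $V$ remains in $B$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $a>2T/\kappa$ and $S\coloneqq\sqrt3\,a^3$.
Let $\m^\circ$ have first-layer weight matrix $aI$, second-layer weights $(a,a,-a)$, output weight $\sqrt3\,a$, and zero biases.
Then $\z(\m^\circ)=\z^\circ$.
Any $\m\in\Omega$ with $\z(\m)=\z^\circ$ and output weight $\Gamma$ satisfies
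\begin{equation*}
    \|\m\|^2=\Gamma^2+\sum_{j=1}^3\Big(a_j^2+\frac{S^2}{\Gamma^2a_j^2}\Big)\ge\Gamma^2+\frac{6S}{\Gamma}\,.
\end{equation*}
Equality requires $a_j^2=S/\Gamma$, and the right-hand side is smallest only at $\Gamma^3=3S$.
Hence $\m^\circ$ is the unique parameter of least norm among these.

Let $B\subset\Omega$ be a closed ball centred at $\m^\circ$ on which $\kappa a_1\ge2T$.
Consider first the reference data, with labels multiplied by $S$.
By \eqref{eq:quadrant}, we have $\Loss\ge\Loss(\m^\circ)$ on $\partial B\cap Q_0$.
By the previous paragraph, the inequality is strict on the compact subset where $\|\m\|\le\|\m^\circ\|$.
Therefore, for every sufficiently small $\mu>0$, there is $\delta>0$ such that
\begin{equation*}
    \En\ge\En^\circ+4\delta\quad\text{on }\partial B\cap Q_0\,,\qquad\text{where }\En^\circ\coloneqq\En(\m^\circ)\,.
\end{equation*}
We fix $\mu$ so small that, on $B$, the penalty changes the bounds in \eqref{eq:nonstationary} and Lemma~\ref{th:barrier} by at most one half of their size.
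Then $\En$ has no stationary point in $B$.

By compactness, there is an open neighbourhood $N\subset B$ of $\m^\circ$ such that, for all data close enough to the reference and all small $\lambda$,
\begin{equation}\label{eq:levels}
    \bE_\lambda\ge\En^\circ+3\delta\quad\text{on }\partial B\cap Q_\lambda\,,\qquad
    \bE_\lambda\le\En^\circ+\delta\quad\text{on }N\,.
\end{equation}
Since $\ell=1$, the function $U\coloneqq U_\lambda$ does not depend on $\lambda$.
Write $b$ for the second-layer bias.
For data close to the reference and small $\delta'>0$, the set $V\coloneqq\{\m\in N:U>\delta',\ b<-\delta'\}$ is open and non-empty.
For small $\lambda$, it lies in the interior of $Q_\lambda$.

(i) A minimiser of $\bE_\lambda$ on $B\cap Q_\lambda$ does not lie on $\partial B$ by \eqref{eq:levels}, nor on $\partial Q_\lambda$ by Lemma~\ref{th:barrier}.
It is thus a local minimiser.

(ii) Suppose that there is a first time at which $\m(t)$ reaches the boundary of $B\cap Q_{\lambda(t)}$.
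On $B$, the function $\bE_\lambda$ is Lipschitz in $\lambda$, because $\E|\zeta_j|<\infty$.
Since the scales are monotone, $\bE_{\lambda(t)}(\m(t))\le\En^\circ+\delta+C\eta$ up to that time.
For small $\eta$, \eqref{eq:levels} excludes $\m(t)\in\partial B$.
If $U=q\lambda_1$, Lemma~\ref{th:barrier} gives a constant $c_0>0$, independent of $\eta$, such that
\begin{equation*}
    \frac{d}{dt}(U-q\lambda_1)=-\langle\nabla U,\nabla\bE_\lambda\rangle-q\dot\lambda_1\ge c_0-|q|\eta>0\,.
\end{equation*}
This is impossible at the first zero of a function that starts positive.
Similarly, if $b=-T\lambda_1$, then $\frac{d}{dt}(b+T\lambda_1)\le-c_0<0$, which is impossible at the first zero of a function that starts negative.
\end{proof}

\begin{rmk}
With $\tau=1$ and logistic noise, the theorem applies to softplus activations whose common temperature is lowered to zero.
Annealing more slowly does not help, and neither does starting from a lower temperature.
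Under an ordered schedule, by contrast, the flow cannot remain in $B$.
Indeed, Theorem~\ref{th:consistency} eventually bounds $\|\nabla\bE_\lambda\|$ from below on $B$, so the energy would tend to $-\infty$.
\end{rmk}

\section{Gradients of discontinuous neural networks}
\label{sec:discontinuity}

\subsection{Convergence of the population gradient}
We now consider fully connected networks whose $L$ hidden layers use the Heaviside function $H^+\coloneqq\chi_{[0,\infty)}$.
Their loss on a finite data set is piecewise constant in the hidden parameters.
The natural object is therefore the \textbf{population loss}
\begin{equation*}
    \Risk(\m)\coloneqq\int_{\R^d}\psi\big(\m,\x^L(\x),\x\big)\,\nu(\x)\,d\x\,.
\end{equation*}
Here $\x^L(\x)$ is the last hidden representation of the input $\x$, and $\nu$ is a compactly supported $C^1$ probability density.
The $C^1$ function $\psi$ includes the output layer and the expectation over the label.

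In this section we also assume that each $p_\ell$ is continuous and that $t\,p_\ell(t)\to0$ as $|t|\to\infty$.
The regularised activation is $F_\ell(s/\lambda_\ell)$, where $F_\ell(t)\coloneqq\Prob(\zeta_\ell\ge-t)$.
We denote the layer-wise regularisation of $\Risk$ by $\bR_\lambda$, and put
\begin{equation*}
    \Pi\coloneqq\lambda_2\lambda_3\cdots\lambda_L\,.
\end{equation*}

\begin{dfn}[Regular parameter]
A parameter is \textbf{regular} if the first-layer pre-activations $s_j(\x)=\langle\w_j,\x\rangle+b_j$ vanish on pairwise distinct hyperplanes $H_j$, and no pre-activation of a later layer vanishes when that layer is given a binary input vector.
\end{dfn}

Regular parameters form an open set of full measure.
The second requirement holds, for instance, for integer weights and non-integer biases.

\begin{thm}[Compositional convergence of population gradients]\label{th:heaviside}
The loss $\Risk$ is of class $C^1$ on the set of regular parameters.
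If $\lambda_1/\Pi\to0$, then $\nabla\bR_\lambda\to\nabla\Risk$ locally uniformly on this set.
\end{thm}

\begin{proof}
Take a schedule with $\lambda_1/\Pi\to0$, and let $\m_k\to\m$ with $\m$ regular.
We show that $\nabla\bR_\lambda(\m_k)$ has a limit depending only on $\m$.
This implies that the gradients converge locally uniformly to a continuous function.
Since $\bR_\lambda\to\Risk$ at regular parameters by dominated convergence, both assertions follow.
Below, regularised quantities are evaluated at $\m_k$, and $\x$ ranges over a fixed ball containing the support of $\nu$.

\textit{Step 1: the later layers}.
Let $n$ be the width of the first layer.
Let $G_\lambda(\m,\y,\x)$ be the value of $\psi$ when $\y\in[0,1]^n$ is fed to the regularised layers $2,\dots,L$.
For $\vv\in\{0,1\}^n$, let $G(\m,\vv,\x)$ be the value obtained with the original layers.
By the chain rule,
\begin{equation}\label{eq:G_bounds}
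    |G_\lambda|+\|\nabla_\x G_\lambda\|\le C\,,\qquad\|\nabla_\m G_\lambda\|+\|\nabla_\y G_\lambda\|\le C/\Pi\,.
\end{equation}
By regularity and induction on the layers, there is $\eta>0$ such that, for $\|\y-\vv\|_\infty\le\eta$ and large $k$, all later pre-activations stay away from zero.
Their slopes $p_\ell(-s/\lambda_\ell)/\lambda_\ell$ then tend to zero.
Hence, uniformly for such $\y$,
\begin{equation}\label{eq:G_vertex}
    G_\lambda\to G(\m,\vv,\x)\,,\qquad\nabla_\m G_\lambda\to\nabla_\m G(\m,\vv,\x)\,,\qquad\nabla_\y G_\lambda\to0\,.
\end{equation}

\textit{Step 2: the first layer}.
Put $y_j(\x)\coloneqq F_1(s_j/\lambda_1)$ and $\phi_j(\x)\coloneqq F_1'(s_j/\lambda_1)/\lambda_1$.
Choose $K$ so that $|y_j-H^+(s_j)|\le\eta$ whenever $|s_j|\ge K\lambda_1$, and let $\Sigma_j$ be the slab $\{|s_j|<K\lambda_1\}$.
Then
\begin{equation}\label{eq:slabs}
    |\Sigma_j|\le C\lambda_1\,,\qquad\int\phi_j\,d\x\le C\,,\qquad\int_{\Sigma_i}\phi_j\,d\x\le C\lambda_1\quad(i\ne j)\,.
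\end{equation}
For the last bound, use $s_i$ and $s_j$ as coordinates if $H_i$ and $H_j$ are not parallel at $\m$.
If they are parallel, they are disjoint, so for large $k$ the function $|s_j|$ is bounded below on $\Sigma_i$ and $\phi_j$ is bounded there.

\textit{Step 3: the limit}.
We have
\begin{equation*}
    \nabla\bR_\lambda(\m_k)=\int\nabla_\m G_\lambda\,\nu\,d\x+\sum_{j=1}^n\int\partial_{y_j}G_\lambda\,\phi_j\,\nabla_\m s_j\,\nu\,d\x\,.
\end{equation*}
The slabs contribute $O(\lambda_1/\Pi)$ to the first integral.
By \eqref{eq:G_vertex}, this integral tends to $\int\nabla_\m G\,\nu\,d\x$.

Consider the $j$-th term of the sum.
The region outside all slabs contributes $o(1)$, by \eqref{eq:G_vertex} and \eqref{eq:slabs}.
The slabs $\Sigma_i$ with $i\ne j$ contribute $O(\lambda_1/\Pi)$ in absolute value.
It remains to integrate over $\Sigma_j$.
With $\mathbf n\coloneqq\w_j/\|\w_j\|^2$, we write
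\begin{equation*}
    \partial_{y_j}G_\lambda\,\phi_j=\partial_{\mathbf n}\big[G_\lambda(\m_k,\y(\x),\x)\big]-\sum_{i\ne j}\langle\mathbf n,\w_i\rangle\,\partial_{y_i}G_\lambda\,\phi_i-\langle\mathbf n,\nabla_\x G_\lambda\rangle\,.
\end{equation*}
By \eqref{eq:G_bounds} and \eqref{eq:slabs}, the last two terms contribute $O(\lambda_1/\Pi)$.
We integrate the first by parts on $\Sigma_j$.
The resulting volume term is $O(\lambda_1)$.
Almost every point of $H_j$ lies on no other $H_i$, so \eqref{eq:G_vertex} and dominated convergence show that the boundary terms tend to
\begin{equation}\label{eq:jump}
    \frac1{\|\w_j\|}\int_{H_j}[G]_j\,\nabla_\m s_j\,\nu\,d\mathcal H^{d-1}\,,
\end{equation}
where $[G]_j$ is the jump of the original loss across $H_j$.
All these limits depend only on $\m$.
\end{proof}

\subsection{Sharpness of the product condition}
The bound $C/\Pi$ in \eqref{eq:G_bounds} may look wasteful, since the later layers are steep only in thin subsets of the cube $[0,1]^n$.
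However, near a point where several hyperplanes meet, the first layer can map a whole disc of inputs into such a subset.

\begin{thm}\label{th:heaviside_sharp}
Assume that $p_\ell(0)>0$ for all $\ell$.
Suppose that a schedule gives $\nabla\bR_\lambda(\m)\to\nabla\Risk(\m)$ for every network with $L$ hidden layers, every $\psi$ and $\nu$, and every regular $\m$.
\begin{enumerate}[label=(\roman*)]
    \item If $p_1$ is constant near $0$, then $\lambda_1/\Pi\to0$.
    \item If $p_1$ is of class $C^\infty$ near $0$, then $\lambda_1/\Pi^{1-\eps}\to0$ for every $\eps>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $f_\ell\coloneqq F_\ell(0)\in(0,1)$ and fix an integer $r\ge1$.
Let $\mathcal P$ be the space of polynomials on $\R^2$ of degree at most $r$, let $N$ be its dimension, and set $n\coloneqq2N$.
Choose generic vectors $\w_1,\dots,\w_n\in\R^2$, so that no two are parallel and no non-zero element of $\mathcal P$ vanishes at $N$ of them.
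Define
\begin{equation*}
    \mathcal A\coloneqq\Big\{\mathbf a\in\R^n\,:\,\sum_ja_j\pi(\w_j)=0\ \text{ for all }\pi\in\mathcal P\text{ with }\pi(0)=0\Big\}\,.
\end{equation*}
For $\vv\in\{0,1\}^n$, the vector $(v_j-f_1)_j$ is not orthogonal to $\mathcal A$.
Otherwise it would equal $(\pi(\w_j))_j$ for some $\pi\in\mathcal P$ with $\pi(0)=0$.
This $\pi$ would take the same non-zero value at $N$ of the points, and so would be a non-zero constant, a contradiction.
Hence there is $\mathbf a\in\mathcal A$ with $\sum_ja_j(v_j-f_1)\ne0$ for all $\vv\in\{0,1\}^n$.
After reordering and changing sign, we may assume $a_1>0$.

Consider the network on $\R^2$ with first-layer weights $\w_j$ and biases $b_j=0$.
Each later layer has one neuron.
Its pre-activation is $\sum_ja_j(y_j-f_1)$ in layer $2$, and $y-f_{\ell-1}$ in layer $\ell\ge3$, where $y_j$ and $y$ denote the inputs to the layer.
This parameter is regular.
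We let $\psi$ be the output of the last hidden neuron.

The regularised output at $\x$ is $\Gamma(g(\x/\lambda_1))$, where
\begin{equation*}
    g(\mathbf t)\coloneqq\sum_ja_j\big(F_1(\langle\w_j,\mathbf t\rangle)-f_1\big)
\end{equation*}
and $\Gamma$ is the non-decreasing function computed by the later layers.
When $\Gamma$ is evaluated at $s$, the argument of each $F_\ell$ has size at most $C|s|/\Pi$.
Since $p_\ell(0)>0$, there is $c>0$ such that $\Gamma'\ge c/\Pi$ on $[-c\Pi,c\Pi]$.

Because $\mathbf a\in\mathcal A$, we have $\sum_ja_j\langle\w_j,\mathbf t\rangle^i=0$ for $1\le i\le r$.
Thus $g$ vanishes near $0$ in case (i), and $g(\mathbf t)=O(\|\mathbf t\|^{r+1})$ in case (ii).
It follows that $|g|\le c\Pi$ on a disc of radius $\delta$ about $0$, where $\delta=c'$ in case (i) and $\delta=c'\Pi^{1/(r+1)}$ in case (ii), for a small constant $c'>0$.
The integrand in
\begin{equation*}
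    \frac{\partial\bR_\lambda}{\partial b_1}=\int\Gamma'\big(g(\x/\lambda_1)\big)\,\frac{a_1}{\lambda_1}F_1'\big(\langle\w_1,\x\rangle/\lambda_1\big)\,\nu(\x)\,d\x
\end{equation*}
is non-negative.
Restricting the integral to $\|\x\|\le\delta\lambda_1$ gives, for small $\lambda$,
\begin{equation}\label{eq:corner}
    \frac{\partial\bR_\lambda}{\partial b_1}\ge c''\,\nu(0)\,\frac{\lambda_1\delta^2}{\Pi}\,,
\end{equation}
with $c''>0$ independent of $\nu$.

On the other hand, \eqref{eq:jump} gives $|\partial\Risk/\partial b_1|\le\|\w_1\|^{-1}\int_{H_1}\nu\,d\mathcal H^1$.
Take $\nu$ with $\nu(0)>0$ and replace it by $h^{-2}\nu(\cdot/h)$.
This multiplies the last bound by $h^{-1}$, and the right-hand side of \eqref{eq:corner} by $h^{-2}$.
Convergence for every $h>0$ therefore forces $\lambda_1\delta^2/\Pi\to0$.
This proves (i), and it proves (ii) on choosing $r$ with $2/(r+1)\le\eps$.
\end{proof}

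We end with two examples.

\begin{xmp}
Suppose that the densities are symmetric and that $p_1$ is constant near $0$.
In the proof above one can then take the three vectors $(1,0)$, $(0,1)$, $(-1,-1)$ and $\mathbf a=(1,1,1)$.
The network is a majority vote of three half-planes, and all its weights lie in $\{-1,0,1\}$.
The product condition is therefore necessary already for ternary QNNs.
If all layers share a scale $t$, the derivative in \eqref{eq:corner} is at least of order $t^{2-L}$, although the population loss is $C^1$ near this parameter.
\end{xmp}

\begin{xmp}
The logistic regularisations in \cite[Example~4]{LS2020} have scales $\lambda_\ell=t^{4(L-\ell)}$ for $\ell<L$ and $\lambda_L=t^2$, together with shifts that tend to zero.
They give pointwise convergence of the outputs at every depth.
Here $\lambda_1=t^{4(L-1)}$ and $\Pi=t^{2(L-1)(L-2)+2}$.
For $L\le3$, Theorem~\ref{th:heaviside} gives convergence of the gradients as well.
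For $L\ge4$, estimate \eqref{eq:corner} with large $r$ shows that the gradients can be unbounded in every neighbourhood of a regular parameter.
The schedule $\lambda_\ell=t^{2^{L-\ell}}$ is ordered and satisfies $\lambda_1/\Pi=t$, so it meets the hypotheses of both Theorem~\ref{th:consistency} and Theorem~\ref{th:heaviside} at every depth.
\end{xmp}

\section{Conclusions}
\label{sec:conclusions}

Convergence of the outputs does not justify training a network through its layer-wise regularisations.
The gradients impose their own requirements, and these concern the relative speeds at which the layers are annealed.
\begin{enumerate}
    \item For ReLU networks, gradient consistency is equivalent to $\lambda_\ell=o(\lambda_{\ell+1})$ for all $\ell$, whatever the shape of the noise (Theorem~\ref{th:necessity}).
        Under this condition, layer-wise regularisation agrees to first order with convolution of the whole loss (Theorem~\ref{th:comparison}).
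    \item Without this condition, regularisation can trap the gradient flow away from all stationary points, for open sets of data and initialisations (Theorem~\ref{th:trap}).
    \item For Heaviside networks, the population gradients converge at regular parameters when $\lambda_1=o(\lambda_2\cdots\lambda_L)$ (Theorem~\ref{th:heaviside}).
        This is exact for flat-topped noise, while for Gaussian and logistic noise we have proved necessity only up to an arbitrarily small power (Theorem~\ref{th:heaviside_sharp}).
\end{enumerate}
Our results assume that every hidden layer has its own trainable biases and that the regularised activations are used in the forward pass.
They do not cover biases tied across layers, as in recurrent networks, or straight-through estimators with a quantized forward pass.

\end{document}
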